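# Conformal Ellipsoids without Contraction for Generic GRU Filters on Noisy Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtered conformal ellipsoids take their shape from a frozen recurrent filter and their radius from a quantile of past Mahalanobis scores. Their existing coverage theory needs the filter to contract, which a trained gated recurrent unit (GRU) need not do. We show that noise in the data can replace contraction. Our only condition on the network is that the input weights of each layer are linearly independent over the rationals. This holds for almost every choice of input weights, and it leaves the recurrent weights, biases, graph, depth and predictive head arbitrary.

Suppose the data are stationary and ergodic, and each observation has a density given all the others. Then the filter has finitely many long-run regimes, and the fraction of test points covered tends to $1-\alpha$ as the calibration and test blocks grow. For one-layer GRUs and positive densities, the law of the state forgets its initial value in total variation, and coverage converges at individual test times. If, in addition, the data are a $\beta$-mixing signal observed through conditionally independent noise with positive continuous densities, the coverage gap after $m$ calibration points is $O(\inf_{\tau\ge1}\{\tau\log m/m+\beta(\tau)\})$.

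The constant necessarily depends on the weights. We construct three-unit GRUs with zero input weights whose coverage on i.i.d. Gaussian data is below any prescribed positive level for infinitely many $m$.

## 1 Introduction

A forecaster for a sensor network should report a set that contains the whole next vector $Y_t\in\mathbb R^N$ with probability $1-\alpha$. Limmer [1] builds such sets from a frozen graph-convolutional GRU. The network predicts a mean and a covariance, and split conformal calibration of the Mahalanobis residuals fixes the radius.

The obstacle to a coverage theorem is the memory of the filter. Each score depends on the entire past, so weak dependence of the data does not imply weak dependence of the scores. The analysis in [1] therefore goes through contraction: two copies of the filter that receive the same inputs must emit laws that merge geometrically. Contraction is derived there from a stable oracle, small excess log-loss and an identification condition, and arbitrary trained GRUs are explicitly left outside the guarantee. This is a real restriction, since GRUs can be multistable, periodic or chaotic [9, 10].

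Our starting point is that coverage depends only on the *law* of the scores. There is no need to compare two copies on the same inputs. If the data are noisy, we may resample a short block of observations and let the filter carry that noise into its state. Two difficulties remain. First, the noise has far fewer dimensions than the state: in [1], one scalar per node drives 32 hidden units, with weights shared across nodes. Second, the data need not be Markov, so the ergodic theory of Markov chains does not apply.

**Contributions.**

1. *Input noise reaches the whole state.* If the input weights of each layer are rationally independent, a GRU of any depth is forward accessible from every state, whatever its other weights (Theorem 3). For the filter of [1], this is a condition on 96 of its 6,534 parameters and does not involve the graph.
2. *Validity without contraction or mixing.* On stationary ergodic data with two-sided conditional densities, an accessible filter has finitely many regimes and its realised coverage tends to $1-\alpha$ (Theorem 5). The filter may be trained on an earlier block of the same trajectory (Corollary 6).
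3. *Forgetting in law, with rates.* For one layer and positive densities, we prove convergence in total variation and coverage at individual test times (Theorem 7). For a mixing signal observed in such noise, the coverage gap obeys the bound known for memoryless predictors, up to a logarithm and a weight-dependent constant (Theorem 9).
4. *Limits.* Neither the condition on the weights nor the noise condition can be dropped, and convergence is not uniform over bounded sets of weights (Proposition 10).

## 2 Related work

**Conformal prediction under dependence.** Split conformal prediction is valid for exchangeable scores [2]. Oliveira et al. [3] treat $\beta$-mixing data. Barber and Pananjady [4] obtain sharp bounds and allow a predictor with memory $L$ at a cost of order $L/m$, which is vacuous for a recurrent filter. Zhai, Cheng and Wu [5] use functional dependence measures, which they verify for nonlinear recursions under a contraction condition. For contracting filters, [1] gives gaps of order $m^{-1/3}$, or nearly $m^{-1/2}$ under an additional concentration assumption. Adaptive conformal inference [6] controls long-run coverage on any sequence by changing the level online. We study the unmodified split procedure.

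**Stability of recurrent networks.** Forgetting along a common input is known as the echo state property [7], and it is often enforced by constraining the weights [8]. Our results do not require it.

**Accessibility and ergodicity.** The passage from forward accessibility to smoothing and minorisation is classical for independent inputs [11, Ch. 7]. Araújo [12] proved that diffeomorphisms under suitable independent random perturbations have finitely many physical measures. Theorem 5 is a counterpart for stationary ergodic inputs. It uses the asymptotic mean stationarity of Gray and Kieffer [13], which Kieffer and Rahe [14] established for finite-state channels. Hairer and Ohashi [15] give uniqueness criteria for systems driven by non-Markov noise. The proof of Theorem 9 uses the standard Doeblin argument in a random environment [16].

Accessibility of ungated networks was studied by Albertini and Dai Pra [17]. The use of saturating inputs appears in Sontag and Sussmann [18]. To our knowledge, the decoupling of gates behind Theorem 3 and the resulting coverage guarantees are new. The counterexample adapts the heteroclinic cycle of May and Leonard [19].

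## 3 Preliminaries

**Sequence model.** The data are $(Y_t)_{t\in\mathbb Z}$ in $\mathbb R^N$. The state space is $\mathcal H=[-1,1]^n$. A *filter* is a real-analytic map $F:\mathbb R^n\times\mathbb R^N\to\mathbb R^n$ that sends $\mathcal H\times\mathbb R^N$ into $\mathcal H$. It runs as $H_t=F(H_{t-1},Y_t)$ from $H_0=h\in\mathcal H$. A *head* is any measurable pair $\mu(h)\in\mathbb R^N$, $\Sigma(h)\succ0$. The scores are

$$R_t=s(H_{t-1},Y_t),\qquad s(h,y)=(y-\mu(h))^\top\Sigma(h)^{-1}(y-\mu(h)).$$

The positive results use only that the level sets of $s(h,\cdot)$ are Lebesgue null.

**Accessibility.** Write $\Phi_k(h,u)$ for the state reached from $h$ under the inputs $u=(y_1,\dots,y_k)$. The filter is *accessible* if there is a $k$ such that, for every $h\in\mathcal H$, the Jacobian $\partial_u\Phi_k(h,u)$ has rank $n$ at some $u$.

**Mixing.** For a stationary process $X$, let $\beta_X(\tau)$ be the total variation distance between the law of $(X_{\le0},X_{>\tau})$ and the product of its two marginals. Let $R_{(i)}$ be the $i$th smallest of $R_1,\dots,R_m$, with $R_{(m+1)}=\infty$.

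**Theorem 1** (Barber and Pananjady [4, Corollary 1], memoryless case). *If $(R_t)$ is a stationary real sequence, $1\le i\le m$ and $0\le\tau\le m$, then*

$$\mathbb P\{R_{m+1}\le R_{(i)}\}\ge\frac{i}{m+1}-\frac{\tau}{m+1}-2\beta_R(\tau).$$

When ties have probability zero, applying this to $-R$ gives the corresponding upper bound.

## 4 Filtered conformal prediction

We analyse the protocol of [1]. No warm-up is needed.

**Algorithm 1** (filtered split conformal prediction).

1. Run the frozen filter on $Y_1,\dots,Y_m$ and record $R_1,\dots,R_m$.
2. Set $i_m=\lceil(m+1)(1-\alpha)\rceil$ and $\hat q_m=R_{(i_m)}$.
3. For $t>m$, keep running the filter and output $\hat C_t=\{y:s(H_{t-1},y)\le\hat q_m\}$.

The *realised coverage* on a test block of length $T$ is

$$\mathrm{Cvg}_{m,T}=\frac1T\sum_{t=m+1}^{m+T}\mathbf 1\{Y_t\in\hat C_t\}.$$

**GRU filters.** A layer with state $h$ and input $x$ updates each unit $i$ by

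$$
\begin{aligned}
z_i&=\sigma(\langle a_i,x\rangle+U^z_i(h)),\qquad r_i=\sigma(\langle b_i,x\rangle+U^r_i(h)),\\
h_i^+&=(1-z_i)h_i+z_i\tanh\bigl(\langle c_i,x\rangle+U^c_i(r\odot h)\bigr).
\end{aligned}\tag{1}
$$

Here $\sigma$ is the logistic function. The vectors $a_i,b_i,c_i$ are the *input weights* of the update gate, the reset gate and the candidate. The affine maps $U^z,U^r,U^c$ contain the recurrent weights and biases. A GRU is a stack of such layers. The first layer reads $Y_t$, and each later layer reads the updated state of the layer below.

**The graph filter.** The GCN-GRU of [1] is a single layer with $d$ units per node. Its graph shift is part of $U^z,U^r,U^c$. Each input weight at node $v$ is one of $3d$ shared scalars times the coordinate vector $e_v$.

## 5 Theory

**Theory map.** Theorem 3 turns an arithmetic condition on the input weights into accessibility. Accessibility spreads a block of input noise over the state space, which gives Theorem 5. In a one-layer GRU, two large inputs also bring all states close to one corner of the cube. This makes the laws from different initial states overlap, which gives Theorems 7 and 9. Proofs are in the appendices.

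*Table 1: Assumption summary. No row assumes contraction, realisability or small log-loss.*

| Result | GRU satisfying Assumption 2 | Stationary ergodic data | Conclusion |
|---|---|---|---|
| Theorem 5 | any depth | conditional densities | realised coverage tends to $1-\alpha$ |
| Theorem 7 | one layer | positive conditional densities | coverage at each test time tends to $1-\alpha$ |
| Theorem 9 | one layer | mixing signal, positive continuous noise densities | marginal and calibration-conditional rates |

### 5.1 Generic input weights give accessibility

**Assumption 2** (Non-resonance). In each layer, the input weights $a_i,b_i,c_i$ of all the units are linearly independent over $\mathbb Q$.

For the graph filter, this says that the $3d$ shared scalars are rationally independent. With dense or node-shared weights, the assumption excludes only countably many proper subspaces. It therefore holds almost surely after an arbitrarily small Gaussian perturbation of the input weights.

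**Theorem 3** (Accessibility). *Under Assumption 2, a GRU of any depth is accessible with $k=n$, for all recurrent weights and biases.*

A single input moves all gates at once, along a thin subset of the cube of gate values. Under non-resonance, an analytic identity on that subset extends to the whole cube. We may then evaluate the Jacobian determinant as if each gate could be opened and closed separately.

By compactness of $\mathcal H$, accessibility is an open condition on the weights. It thus holds on an open set of full measure. For one layer with all $a_i,c_i\ne0$, it can also be certified by a single rank computation (Appendix B), including for rational weights.

### 5.2 Finitely many regimes and realised coverage

**Assumption 4** (Noisy data). The process $(Y_t)$ is stationary and ergodic. Almost surely, the conditional law of $Y_0$ given $(Y_s)_{s\ne0}$ has a Lebesgue density.

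This covers every stationary ergodic signal plus independent i.i.d. noise with a density. The noise may be bounded and arbitrarily small. It also covers stationary ergodic Markov chains of finite order with transition densities.

Let $\xi_t=(H_t,Y_{t+1},Y_{t+2},\dots)$, a point of $\Omega=\mathcal H\times(\mathbb R^N)^{\mathbb N}$.

**Theorem 5** (Validity without contraction). *Let the filter be accessible and let Assumption 4 hold.*

*Part I (regimes). There are finitely many laws $\nu_1,\dots,\nu_J$ on $\Omega$, depending only on $F$ and the law of the data, with the following property. For every initial state there is a random index $I$ such that, for every bounded measurable $f$,*

$$\frac1T\sum_{t=0}^{T-1}f(\xi_t)\longrightarrow\int f\,d\nu_I\quad\text{almost surely.}$$

*Part II (coverage). For every initial state, every head and every $\alpha\in(0,1)$,*

$$\mathrm{Cvg}_{m,T}\longrightarrow1-\alpha\quad\text{in probability as }\min(m,T)\to\infty.$$

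**Corollary 6** (Trained filters). *Let Assumption 4 hold. Suppose the GRU, its head and its initial state are measurable functions of a fixed finite block $Y_{-n_0},\dots,Y_0$ and an independent seed. If the GRU satisfies Assumption 2 almost surely, the conclusion of Part II holds.*

**Example.** Take one unit with rationally independent $a,b,c\in[-0.1,0.1]$, and set $U^z\equiv3$, $U^r\equiv0$ and $U^c(v)=\pm8v$. Let the data be i.i.d. uniform on $[-1,1]$. If $|h|\ge1/2$, then $z>0.9$ and the candidate has modulus at least $\tanh1.8>0.9$. Hence $|h^+|\ge1/2$.

With the plus sign, $h^+$ has the sign of $h$. For $\mu(h)=h$, copies started at $\pm1$ emit means at distance at least one forever. The contraction required in [1] fails, yet Theorem 5 applies.

With the minus sign, the sign of the state alternates. Take $\alpha<1/2$ and $\mu=0$, and let $\Sigma$ be $1$ for $h>0$ and a large constant otherwise. Miscoverage at alternate test times then tends to $2\alpha$ and $0$. So Part II must average over test times.

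### 5.3 Forgetting in law and coverage at a single time

**Theorem 7** (Forgetting in total variation). *Consider an accessible one-layer GRU with all $a_i,c_i\ne0$; Assumption 2 suffices. Let Assumption 4 hold with a density that is positive almost everywhere. Then $J=1$, and for every initial state*

$$\|\mathrm{Law}(\xi_t)-\nu_1\|_{\mathrm{TV}}\to0\quad\text{as }t\to\infty.$$

*For every head and every $\alpha\in(0,1)$,*

$$\sup_{t>m}\bigl|\mathbb P\{Y_t\in\hat C_t\}-(1-\alpha)\bigr|\to0\quad\text{as }m\to\infty.$$

The first limit concerns the state jointly with all future data, so it controls the law of the entire future score sequence. The data need not be mixing.

### 5.4 Rates

**Assumption 8** (Mixing signal observed in noise). There is a stationary process $X$ on a standard Borel space with $\beta_X(\tau)\to0$. Given $X$, the $Y_t$ are independent with densities $g(X_t,\cdot)$. The function $g$ is measurable, and each $g(x,\cdot)$ is positive and continuous.

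This implies the data hypothesis of Theorem 7. The signal need not be Markov. Let $G$ be the distribution function of the score under $\nu_1$. Then $G(\hat q_m)=\lim_T\mathrm{Cvg}_{m,T}$ almost surely, so $G(\hat q_m)$ is the long-run coverage delivered by the observed calibration block.

**Theorem 9** (Coverage rates). *Fix a GRU as in Theorem 7, let Assumption 8 hold, and put*

$$\varepsilon_m=\inf_{\tau\ge1}\Bigl\{\frac{\tau\log m}{m}+\beta_X(\tau)\Bigr\}.$$

*There is a constant $C$, depending only on $F$, $g$ and the law of $X$, such that for all $m\ge2$, all initial states, all heads and all $\alpha$,*

$$\bigl|\mathbb P\{Y_{m+1}\in\hat C_{m+1}\}-(1-\alpha)\bigr|\le C\varepsilon_m,\qquad \mathbb E\bigl|G(\hat q_m)-(1-\alpha)\bigr|\le C\sqrt{\varepsilon_m}.$$

*If $\inf_x\inf_{|y|\le L}g(x,y)>0$ for every $L$, then $\tau\log m$ may be replaced by $\tau+\log m$.*

For a geometrically mixing signal, the marginal gap is $O(\log^2m/m)$. It is $O(\log m/m)$ if the signal is also bounded and the noise is additive Gaussian.

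### 5.5 What fails without the assumptions

**Proposition 10** (A GRU that stays miscalibrated). *Let $\alpha,\delta\in(0,1)$ and let the data be i.i.d. $\mathcal N(0,1)$. There are a one-layer GRU with three units and zero input weights, an initial state, and a head with zero mean and affine log-variance, such that for infinitely many $m$,*

$$\mathbb P\{Y_t\in\hat C_t\}\le\delta\qquad\text{for all }m<t\le2m.$$

At fixed $m$ and $t$, this probability is continuous in the weights, because ties have probability zero. For each of these $m$, sufficiently small non-resonant input weights therefore give coverage at most $2\delta$. Hence Theorems 5, 7 and 9 cannot hold uniformly over bounded sets of non-resonant weights.

The example also shows the need for noise. Add a second sensor that always reads zero, and attach non-resonant input weights to that sensor only. With a scalar covariance, the states and scores are unchanged.

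## 6 Discussion and limitations

**Main takeaway and scope.** On noisy stationary ergodic data, almost every GRU is asymptotically calibrated, whether or not it is stable or well trained. Training still determines the size of the ellipsoids, about which we make no claim.

**Theory and validity.** The constant in Theorem 9 is not explicit. Our proof obtains it from rare saturating inputs, so it can be very large, and the theorem does not certify a particular calibration size. Theorem 5 needs no large observations but gives no rate. Our data assumptions differ from the geometric coupling used in [1], and they exclude observations with atoms, such as exact zero readings.

**Architecture and numerical limitations.** The results concern exact arithmetic. Non-resonance is sufficient for accessibility but is not necessary. Theorem 5 applies to any accessible analytic filter on a cube, but we verify accessibility only for GRUs. LSTMs are not covered.

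## Appendix A Accessibility

### A.1 Decoupling the gates

The following lemma is a form of the uniqueness of Dirichlet series coefficients.

**Lemma 11.** *Let the vectors $w_1,\dots,w_q$ be linearly independent over $\mathbb Q$, and put $p(x)=(\sigma(\langle w_l,x\rangle))_{l\le q}$. Let $f(x,p)$ be a polynomial in $x$ whose coefficients are analytic in $p$ near $[0,1]^q$. If $f(x,p(x))=0$ for all $x$, then $f(x,p)=0$ for all $x$ and all $p\in[0,1]^q$.*

*Proof.* Choose $\omega$ so that the numbers $\theta_l=\langle w_l,\omega\rangle$ are rationally independent. This excludes only countably many hyperplanes. Fix $x_0$. As $s\to\infty$, the point $p(x_0+s\omega)$ tends to a vertex of the cube. The functions

$$\zeta_l=\bigl((1-p_l)/p_l\bigr)^{\operatorname{sign}\theta_l}$$

are analytic coordinates at that vertex. Along the ray, $\zeta_l$ is a positive constant times $e^{-|\theta_l|s}$.

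Near the vertex there is an absolutely convergent expansion

$$f(x_0+s\omega,p)=\sum_{\kappa\in\mathbb Z_{\ge0}^q}P_\kappa(s)\,\zeta^\kappa,$$

where the $P_\kappa$ are polynomials of degree at most some $e$. The rates $\sum_l\kappa_l|\theta_l|$ are distinct, and only finitely many lie below any bound.

Suppose some $P_\kappa$ is nonzero, and take the one with the smallest rate $\rho$. Along the ray, its term is a nonzero multiple of $P_\kappa(s)\exp(-\rho s)$. The other terms sum to $O(s^e\exp(-\rho's))$ with $\rho'>\rho$. The total is then nonzero for large $s$, a contradiction. Thus $f(x_0,\cdot)$ vanishes near the vertex, and by analytic continuation on the whole cube. ∎

### A.2 Proof of Theorem 3

Call a polynomial vector field $D$ on the input space *admissible* if $\langle c_i,D(x)\rangle\not\equiv0$ for every unit $i$ of the first layer. We show by induction on the depth that, for every admissible $D$ and every $h\in\mathcal H$,

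$$\det\bigl[\partial_{x_1}\Phi_n\,D(x_1),\ \dots,\ \partial_{x_n}\Phi_n\,D(x_n)\bigr]\not\equiv0\tag{2}$$

as a function of the inputs $x_1,\dots,x_n$. A constant admissible $D$ gives the theorem. Let $n_1$ be the width of the first layer and $n'=n-n_1$.

**Step 1 (free gates).** List the first-layer vectors $a_i,b_i,2c_i$ as $w_1,\dots,w_{3n_1}$, and define $p(x)$ as in Lemma 11. We call the corresponding coordinates of $p$ the update, reset and candidate coordinates. Put

$$\chi(p,v)=\frac{pe^v}{1-p+pe^v}.$$

This function is analytic near $[0,1]\times\mathbb R$, and

$$\sigma(s+v)=\chi(\sigma(s),v),\qquad\tanh(s+v)=2\chi(\sigma(2s),2v)-1.$$

Hence $F(h,x)=\Psi(h,p(x))$, where $\Psi$ is analytic near $\mathcal H\times[0,1]^{3n_1}$ and maps that set into $\mathcal H$. Let $\Psi_n(h;p_1,\dots,p_n)$ be its $n$-fold composition. Column $j$ of (2) is

$$\sum_l\langle w_l,D(x_j)\rangle\,p_{jl}(1-p_{jl})\,\frac{\partial\Psi_n}{\partial p_{jl}},\tag{3}$$

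evaluated at $p_1=p(x_1),\dots,p_n=p(x_n)$.

If (2) fails, apply Lemma 11 to each $j$ in turn. The determinant of the columns (3) then vanishes for all $x_j$ and all $p_j\in[0,1]^{3n_1}$, chosen independently. We find a choice for which it does not vanish.

**Step 2 (holding and overwriting).** Set every $x_j$ equal to one point $x$ at which all the numbers $\gamma_i=\langle c_i,D(x)\rangle$ are nonzero. Set all reset coordinates to $0$, and each update coordinate to $0$ or $1$.

Since $\chi(0,\cdot)=0$ and $\chi(1,\cdot)=1$, at step $j$ a first-layer unit $i$ is either held or overwritten by

$$v_{ji}=2\chi(p,2U_i^c(0))-1,$$

where $p$ is its candidate coordinate. This value does not depend on the state and can be any number in $(-1,1)$.

The factor $p_{jl}(1-p_{jl})$ removes the update and reset terms from (3). Moreover $p(1-p)\partial_p\chi=\chi(1-\chi)$. Column $j$ is therefore the derivative of the final state when each value $v_{ji}$ written at step $j$ moves at speed $\gamma_i(1-v_{ji}^2)$.

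**Step 3 (two stages).** In the first $n'$ steps, overwrite every first-layer unit. At step $n'+j$, for $1\le j\le n_1$, overwrite units $j,\dots,n_1$ and hold the others.

The final value of unit $j$ is the one written at step $n'+j$. So the first-layer rows vanish in the first $n'$ columns and form an invertible diagonal matrix in the last $n_1$ columns. This proves (2) for depth one.

For greater depth, it remains to make the block with upper-layer rows and the first $n'$ columns invertible. This block is a product $M_2M_1$. Here $M_1$ is the matrix in (2) for the upper layers, with inputs $v_1,\dots,v_{n'}$ and field

$$D'(v)=\bigl(\gamma_i(1-v_i^2)\bigr)_{i\le n_1}.$$

The matrix $M_2$ is the Jacobian of the final upper state with respect to the upper state after the first stage.

**Step 4 (both factors are invertible).** The field $D'$ is admissible because the candidate input weights of the second layer are nonzero vectors. By induction and analyticity, $\det M_1\ne0$ on a nonempty open set of first-stage values in $(-1,1)^{n_1n'}$. On that set the map to the upper state is a submersion, so the upper states reached form an open set.

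The Jacobian determinant of one layer with respect to its own state is not identically zero in that state and the layer's input. Otherwise Lemma 11 would make it vanish when all the layer's update coordinates are $0$, where the update is the identity.

Now regard each single-layer update in the second stage as an analytic self-map of the Euclidean space of upper states and second-stage values. The input of each such update is a collection of distinct coordinates of this space, so each map has a Jacobian determinant that is not identically zero. This property is preserved by composition: such a map is open near a regular point, and a nonzero analytic function cannot vanish on an open set. Hence $\det M_2\ne0$ on a dense set. We can therefore choose the values of both stages so that $M_1$ and $M_2$ are invertible. ∎

## Appendix B Smoothing and overlap

Let $\lambda$ be the uniform probability on $\mathcal H$. Write $Q_L$ for the set of input blocks, of the length under discussion, with all coordinates in $[-L,L]$.

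**Lemma 12.** *Let the filter be accessible in $k$ steps.*

*(a) For every $L$, the function*

$$\psi_L(\delta)=\sup_{h\in\mathcal H}\ \sup_{\lambda(B)\le\delta}\mathrm{Leb}\{u\in Q_L:\Phi_k(h,u)\in B\}$$

*tends to zero as $\delta\downarrow0$.*

*(b) Suppose it is a one-layer GRU with all $a_i,c_i\ne0$, and put $k'=k+2$. There are $L_0,c_0>0$ and a probability $\lambda_0$ on $\mathcal H$ such that, for all $h\in\mathcal H$ and all Borel $B\subseteq\mathcal H$,*

$$\mathrm{Leb}\{u\in Q_{L_0}:\Phi_{k'}(h,u)\in B\}\ge c_0\lambda_0(B).$$

*Proof.* (a) Let $\Delta(h,u)$ be the sum of the squared $n\times n$ minors of $\partial_u\Phi_k$. For each $h$ it is a nonzero analytic function of $u$, so its zero set is null. The functions

$$h\mapsto\mathrm{Leb}\{u\in Q_L:\Delta(h,u)\le\eta\}$$

are upper semicontinuous and decrease to zero as $\eta\downarrow0$. By Dini's theorem, the convergence is uniform on $\mathcal H$.

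Near a point where $\Delta\ge\eta$, split the input coordinates as $u=(v,v')$ with $v\in\mathbb R^n$ and $\det\partial_v\Phi_k\ne0$. On a small neighbourhood, the map

$$(h,v',v)\mapsto(h,v',\Phi_k(h,u))\tag{4}$$

is a diffeomorphism whose Jacobian determinant is bounded and bounded away from zero. Finitely many such neighbourhoods cover the compact set $\{\Delta\ge\eta\}\cap(\mathcal H\times Q_L)$. By change of variables, this set contributes at most $C_\eta\lambda(B)$, uniformly in $h$. Let $\delta\downarrow0$ and then $\eta\downarrow0$.

(b) Choose $\omega$ orthogonal to none of the $a_i,c_i$, and put

$$h_i^\circ=\operatorname{sign}\bigl(\langle a_i,\omega\rangle\langle c_i,\omega\rangle\bigr).$$

Apply the two inputs $M\omega$ and $-M\omega$, and let $M\to\infty$. In the limit, a unit with $\langle a_i,\omega\rangle>0$ is overwritten by $h_i^\circ$ at the first step and held at the second. A unit with $\langle a_i,\omega\rangle<0$ is overwritten by $h_i^\circ$ at the second step. The recurrent terms in (1) are bounded on $\mathcal H$, so

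$$\Phi_2(h,(M\omega,-M\omega))\to h^\circ\quad\text{uniformly in }h\in\mathcal H.\tag{5}$$

Take $u^\circ$ at which $\partial_u\Phi_k(h^\circ,\cdot)$ has rank $n$. The image under (4) of a small neighbourhood of $(h^\circ,u^\circ)$ contains a product $V\times V'\times O$ of open balls, with $h^\circ\in V$ and hence $O\subset\mathcal H$. Let $\lambda_0$ be uniform on $O$. Change of variables gives the required lower bound for $k$ steps, uniformly over starting states in $V$.

By (5) and compactness, there is a nonempty bounded open set of two-step inputs that send all of $\mathcal H$ into $V$. Integrating over these inputs proves (b). ∎

**A finite certificate.** For a one-layer GRU with all $a_i,c_i\ne0$, the limit (5) holds without any assumption of accessibility. If $\partial_u\Phi_k(h^\circ,u)$ has rank $n$ at a single $u$, the same is true for states near $h^\circ$. The filter is then accessible in $k+2$ steps.

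## Appendix C Proofs of the coverage results

### C.1 Proof of Theorem 5

Define $\mathcal S:\Omega\to\Omega$ by $\mathcal S(h,y_1,y_2,\dots)=(F(h,y_1),y_2,\dots)$, so that $\xi_t=\mathcal S^t\xi_0$. A measurable set is *invariant* if $\mathcal S^{-1}A=A$. Let $\pi_t^h$ be the law of $\xi_t$ when $H_0=h$, and put

$$\Lambda=\lambda\otimes\mathrm{Law}(Y_1,Y_2,\dots).$$

For $A\subseteq\Omega$, write $A[t]=\{h':(h',Y_{t+1},Y_{t+2},\dots)\in A\}$.

**Step 1 (resampling a block).** Let $\mathcal G_t$ be generated by the observations outside $(t-k,t]$. Given any subfamily of the other observations, the law of one observation is a mixture of absolutely continuous laws. By the chain rule, the block $(Y_{t-k+1},\dots,Y_t)$ therefore has a density $\varphi_t$ given $\mathcal G_t$. We take $\varphi_t$ to be a fixed measurable function of the shifted data. If the density in Assumption 4 is positive almost everywhere, the same argument shows that $\varphi_t$ is too.

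Let $e_t(L)$ be the mass that $\varphi_t$ gives to $\{u:u\notin Q_L\text{ or }\varphi_t(u)>L\}$. For $t\ge k$, both $H_{t-k}$ and $A[t]$ are determined by $\mathcal G_t$. Hence

$$\mathbb P(\xi_t\in A\mid\mathcal G_t)\le V_t(A):=e_t(L)+L\,\psi_L\bigl(\lambda(A[t])\bigr).\tag{6}$$

The sequence $V_t(A)$ is bounded, stationary and ergodic, and it does not depend on $h$. We have $\mathbb Ee_t(L)\to0$ as $L\to\infty$, and $\mathbb E\lambda(A[t])=\Lambda(A)$. By Lemma 12(a) and Markov's inequality, for every $\epsilon>0$ there are $L$ and $\delta>0$ such that

$$\Lambda(A)\le\delta\ \Longrightarrow\ \sup_{h}\sup_{t\ge k}\pi_t^h(A)\le\mathbb EV_k(A)\le\epsilon.\tag{7}$$

**Step 2 (time averages converge).** By (7), the laws $\pi_t^h$ with $t\ge k$ have uniformly integrable densities with respect to $\Lambda$. By the Dunford–Pettis theorem, a subsequence of their Cesàro means converges on every measurable set to a probability $\bar\pi^h\ll\Lambda$. This limit is preserved by $\mathcal S$ and agrees with $\pi_0^h$ on invariant sets.

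For bounded measurable $f$, let $f^*$ be the upper limit of the averages $T^{-1}\sum_{t<T}f\circ\mathcal S^t$. Both $f^*$ and the set where these averages converge are invariant. By Birkhoff's theorem, that set has full $\bar\pi^h$-measure. It therefore has full $\pi_0^h$-measure.

**Step 3 (finitely many limits).** Call an invariant set $A$ *charged* if $\pi_0^h(A)>0$ for some $h$. For such $A$ and $h$, put $Z=\mathbf 1_A(\xi_0)=\mathbf 1_A(\xi_t)$. Since $\mathcal G_t$ contains the information in $Y_1,\dots,Y_{t-k}$, martingale convergence gives

$$\mathbb E[Z\mid\mathcal G_t]\to Z\quad\text{in }L^2.\tag{8}$$

Take $L$ and $\delta$ from (7) with $\epsilon=1/2$. Averaging (6) over $t$, and using (8) and the ergodic theorem, gives $Z\le\mathbb EV_k(A)$ almost surely. Thus $\mathbb EV_k(A)\ge1$, and so $\Lambda(A)>\delta$.

There are consequently at most $1/\delta$ disjoint charged sets. Partition $\Omega$ into the largest possible number of charged sets $A_1,\dots,A_J$. For each real $x$, exactly one of $A_j\cap\{f^*\le x\}$ and $A_j\cap\{f^*>x\}$ is charged. Countable unions of uncharged invariant sets are uncharged, so $f^*$ is constant on $A_j$ outside an uncharged set.

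Choose $h$ with $\pi_0^h(A_j)>0$, and set $\nu_j=\bar\pi^h(\cdot\mid A_j)$. This law is preserved by $\mathcal S$ and gives no mass to uncharged invariant sets. The constant is therefore $\int f^*d\nu_j=\int f\,d\nu_j$. Part I follows, with $I$ defined by $\xi_0\in A_I$.

**Step 4 (test blocks at any position).** Fix $f$ and $\epsilon>0$. Let $E_T$ be the set of points where the averages of $f$ converge, but some average of length at least $T$ is further than $\epsilon$ from the limit. Then $E_T\downarrow\emptyset$, so $\Lambda(E_T)\to0$. By (7) and the invariance of $f^*$,

$$\sup_{m\ge k}\ \mathbb P\Bigl\{\Bigl|\frac1T\sum_{t=m}^{m+T-1}f(\xi_t)-\int f\,d\nu_I\Bigr|>\epsilon\Bigr\}\to0\quad\text{as }T\to\infty.\tag{9}$$

**Step 5 (coverage).** Under $\Lambda$, the coordinate $y_1$ has a density and is independent of $h$. Hence $s(h,y_1)$ has no atoms under $\Lambda$, nor under $\nu_j\ll\Lambda$. For small $\epsilon$, choose $q_j^\pm$ with

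$$\nu_j\{s(h,y_1)\le q_j^\pm\}=1-\alpha\pm\epsilon.$$

By Part I, almost surely $q_I^-\le\hat q_m\le q_I^+$ for all large $m$. When these inequalities hold, $\mathrm{Cvg}_{m,T}$ lies between the test frequencies of $\{R_t\le q_I^-\}$ and $\{R_t\le q_I^+\}$. Apply (9) to the $2J$ corresponding indicators, and let $\epsilon\downarrow0$. ∎

### C.2 Proof of Corollary 6

As in Step 1, the training block has a density given $(Y_1,Y_2,\dots)$. The joint law of the seed, the training block and $(Y_1,Y_2,\dots)$ is therefore absolutely continuous with respect to a product law in which the training block is standard Gaussian.

Consider the event that the trained GRU satisfies Assumption 2 and $|\mathrm{Cvg}_{m,T}-(1-\alpha)|>\epsilon$. Under the product law, its probability tends to zero by Theorems 3 and 5 and dominated convergence. Absolute continuity transfers this to the true law. ∎

### C.3 Proof of Theorem 7

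Use blocks of length $k'$ in the definitions of $\mathcal G_t$ and $\varphi_t$. Let $\mathcal B$ be the Borel field of $\Omega$, and put $\mathcal T=\bigcap_t\mathcal S^{-t}\mathcal B$.

**Step 1 (tail events ignore the initial state).** Let $A\in\mathcal T$, and write $A=\mathcal S^{-t}A^{(t)}$ for each $t$. Allow $H_0$ to be any measurable function of $(Y_s)_{s\le0}$. Put

$$Z=\mathbf 1_A(\xi_0)=\mathbf 1_{A^{(t)}}(\xi_t),\qquad Z_t=\mathbb E[Z\mid\mathcal G_t],\qquad W_t=\lambda_0\bigl(A^{(t)}[t]\bigr).$$

The variable $W_t$ does not depend on the choice of $H_0$. As in (8), $Z_t\to Z$ in $L^2$.

Let $\ell_t(\eta)=\mathrm{Leb}\{u\in Q_{L_0}:\varphi_t(u)<\eta\}$. Its mean does not depend on $t$. Since $\varphi_t$ is positive almost everywhere, this mean tends to zero as $\eta\downarrow0$. Applying Lemma 12(b) to $A^{(t)}[t]$ and to its complement gives

$$c_0W_t\le\frac{Z_t}{\eta}+\ell_t(\eta),\qquad c_0(1-W_t)\le\frac{1-Z_t}{\eta}+\ell_t(\eta).$$

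Multiply the first inequality by $1-Z$ and the second by $Z$, and add them:

$$c_0|W_t-Z|\le\frac{|Z_t-Z|}{\eta}+\ell_t(\eta).$$

Letting $t\to\infty$ and then $\eta\downarrow0$ shows that $W_t\to Z$ in $L^1$. Hence $\mathbb P\{\xi_0\in A\}$ is the same for all such $H_0$.

**Step 2 (one regime).** If $A$ is invariant, take $A^{(t)}=A$. Then $(W_t)$ is stationary and ergodic, so its limit $Z$ is a constant. This constant does not depend on the initial state. Thus $J=1$, and $\nu_1=\bar\pi^{h'}$ for some $h'$.

**Step 3 (total variation).** By stationarity, $\pi_s^{h'}$ is the law of $\xi_0$ when $H_0$ is obtained by starting from $h'$ at time $-s$. By Step 1, all these laws agree on $\mathcal T$ with $\pi_0^h$, for every $h$. So does their Cesàro limit $\nu_1$.

The distance $\|\pi_t^h-\nu_1\|_{\mathrm{TV}}$ equals the distance between the restrictions of $\pi_0^h$ and $\nu_1$ to $\mathcal S^{-t}\mathcal B$. By reverse martingale convergence, it tends to the distance between their restrictions to $\mathcal T$, which is zero.

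**Step 4 (coverage).** Take $q_1^\pm$ as in Appendix C.1. The probability that $\hat q_m\notin[q_1^-,q_1^+]$ tends to zero. By Step 3, $\mathbb P\{R_t\le q_1^\pm\}\to1-\alpha\pm\epsilon$, uniformly over $t>m$. Let $\epsilon\downarrow0$. ∎

### C.4 Proof of Theorem 9

Fix an integer $\tau\ge1$.

**Step 1 (conditional minorisation).** Given $X$, the state is a time-inhomogeneous Markov chain. By Lemma 12(b), its kernel from time $t$ to time $t+k'$ dominates $\eta_t\lambda_0$, where

$$\eta_t=c_0\prod_{i=1}^{k'}\ \min_{y\in[-L_0,L_0]^N}g(X_{t+i},y)\in(0,1].$$

Put $\bar\eta=\mathbb E\eta_0$ and $\ell=j(k'+\tau)$. Given $X$, the laws of $H_\ell$ from any two initial laws differ in total variation by at most

$$\prod_{i=0}^{j-1}\bigl(1-\eta_{i(k'+\tau)}\bigr).$$

Let $d_j$ be the mean of this product. Its factors depend on blocks of $X$ separated by gaps of length $\tau$, so $d_j\le(1-\bar\eta)d_{j-1}+\beta_X(\tau)$. With $j=\lceil\bar\eta^{-1}\log m\rceil$, we obtain

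$$\ell\le C\tau\log m,\qquad d_j\le\frac1m+\frac{\beta_X(\tau)}{\bar\eta}.\tag{10}$$

Under the uniform lower bound on $g$, the $\eta_t$ are bounded below. We can then use adjacent blocks, which gives $\ell\le C\log m$ and $d_j\le1/m$. In both cases we may assume $\tau+\ell\le m$, since otherwise the bounds are trivial.

**Step 2 (a stationary version and its mixing).** Given $X$, start the chain at time $-s$ and let $s\to\infty$. The minorisation and the ergodic theorem show that the law of $H_t$ converges in total variation, for almost every $X$. The limit depends only on $X_{\le t}$. These limits define a stationary process $(X_t,\bar H_t,Y_t)$ with scores $\bar R_t$.

By Step 1, the actual scores can be coupled with $\bar R$ so that

$$\mathbb P\{R_t=\bar R_t\text{ for all }t>\ell\}\ge1-d_j.\tag{11}$$

Since $d_j$ can be made arbitrarily small, Theorem 7 shows that $\bar R_t$ has distribution function $G$.

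Let $P=(\bar R_t)_{t\le0}$ and $W=(\bar R_t)_{t>\tau+\ell}$. Define $W'$ like $W$, but restart the filter from state $0$ at time $\tau$. By Step 1, the laws of $(P,W)$ and $(P,W')$ differ by at most $d_j$. Given $X$, the variables $P$ and $W'$ are independent, with laws that depend only on $X_{\le0}$ and $X_{>\tau}$ respectively. Their joint law is therefore within $\beta_X(\tau)$ of the product of its marginals. Hence

$$\beta_{\bar R}(\tau+\ell)\le\beta_X(\tau)+2d_j.\tag{12}$$

**Step 3 (marginal coverage).** Let $K=\#\{t\le m:R_t<R_{m+1}\}$, and define $\bar K$ from $\bar R$ in the same way. The test point is covered exactly when $K<i_m$. On the event in (11), $|K-\bar K|\le\ell$.

Ties have probability zero because each observation has a density given the past. Theorem 1 and (12) therefore apply in both directions to $\mathbb P\{\bar K<i_m\pm\ell\}$; indices outside $[1,m]$ are trivial. We obtain

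$$\bigl|\mathbb P\{K<i_m\}-(1-\alpha)\bigr|\le\frac{\tau+2\ell+1}{m+1}+2\beta_X(\tau)+5d_j=:b.$$

By (10), optimising over $\tau$ proves the first bound.

**Step 4 (coverage given the calibration block).** Let $\hat G$ be the empirical distribution function of $R_1,\dots,R_m$. Covariances of threshold indicators of $\bar R$ at lags above $\tau+\ell$ are bounded by (12). Together with (11), this gives

$$\sup_u\mathbb E\bigl(\hat G(u)-G(u)\bigr)^2\le Cb.$$

Suppose $i_m\le m$. If $G(\hat q_m)>i_m/m+x$, then $\hat G(u)<i_m/m$ at a point $u$ with $G(u)=i_m/m+x$. Such a point exists because $G$ is continuous. The lower tail is treated in the same way, so

$$\mathbb P\bigl\{|G(\hat q_m)-i_m/m|>x\bigr\}\le\min\{1,\,2Cb/x^2\}.$$

Integrating over $x$, using $|i_m/m-(1-\alpha)|\le2/m$, and optimising over $\tau$ proves the second bound. If $i_m=m+1$, the error is $\alpha<1/(m+1)$. ∎

### C.5 Proof of Proposition 10

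**Step 1 (the network).** Index the units modulo 3. For $0<\epsilon\le0.01$, set

$$h_i^+=\epsilon h_i+(1-\epsilon)\tanh(4r_ih_i),\qquad r_i=\sigma\bigl(M(3/8-h_{i+1})\bigr),$$

where $\sigma(M/8)\ge1-\epsilon$. This has the form (1), with zero input weights. On $(0,1]^3$ we always have $0<h_i^+\le4h_i$. Concavity of $\tanh$ and the bound $\tanh0.99>0.75$ also give the following rules.

- If $h_{i+1}\le1/4$ and $h_i\le1/4$, then $h_i^+\ge2h_i$.
- If $h_{i+1}\le1/4$ and $h_i>1/4$, then $h_i^+\ge1/2$.
- If $h_{i+1}\ge1/2$, then $h_i^+\le5\epsilon h_i$.

**Step 2 (phases).** Start from $(1/2,1/4,1/4)$. A phase *led by $j$* begins at a time $t$ at which $h_j\ge1/2$ and the other two coordinates are at most $1/4$. Let $t+\ell$ be the first later time at which $h_{j+1}>1/4$. The rules give three facts.

- The leader satisfies $h_j\ge1/2$ through time $t+\ell$.
- The coordinate $h_{j+2}$ is multiplied by at most $5\epsilon$ at each step through time $t+\ell+1$. In particular, $h_{j+1}$ at least doubles at each step up to time $t+\ell$, so $\ell$ is finite.
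- We have $h_{j+1}\ge1/2$ at times $t+\ell+1$ and $t+\ell+2$.

At time $t+\ell+2$, therefore, $h_j\le5\epsilon$ and $h_{j+2}\le(5\epsilon)^{\ell+1}$. We begin the next phase, led by $j+1$, at that time. Its value $\ell'$ satisfies $4^{\ell'}(5\epsilon)^{\ell+1}>1/4$. Since $\ell\ge1$,

$$\ell'+2\ge\Gamma(\ell+2),\qquad\Gamma=\tfrac23\log_4\frac1{5\epsilon}.$$

So phase lengths grow by a factor of at least $\Gamma$. Choose $\epsilon$ so that $1/(\Gamma-1)\le\alpha/3$.

**Step 3 (coverage).** Let $m$ be the starting time of a late phase led by unit 1. During the preceding phase, $h_1\le1/4$ except at the last two times. All earlier phases together have length at most $m/(\Gamma-1)$. Thus $h_1>1/4$ at no more than $\alpha m/3+2$ times before $m$. The new phase has length at least $(\Gamma-1)m\ge3m$, so $h_1\ge1/2$ at times $m,\dots,2m-1$.

Take $\mu=0$ and $\Sigma(h)=e^{-Bh_1}$ with $B>0$, and choose $x$ with $\mathbb P\{Y_1^2>x\}\le\alpha/3$. By the law of large numbers, the fraction of calibration scores above $xe^{B/4}$ is at most $2\alpha/3+o(1)$. Hence $\hat q_m\le xe^{B/4}$ with probability tending to one along these $m$.

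For $m<t\le2m$ we have $R_t\ge e^{B/2}Y_t^2$. Therefore

$$\mathbb P\{Y_t\in\hat C_t\}\le\mathbb P\{Y_1^2\le xe^{-B/4}\}+o(1),$$

uniformly in such $t$. Choosing $B$ so that the first term is at most $\delta/2$ completes the proof. ∎
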